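# A Sharp Threshold For The Emergence Of Compositionality Over A Noisy Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

In a signaling game over a noisy channel, compositional languages are known to minimize a feature-wise loss among bijections decoded by their inverses. We remove both the restrictions on the agents and the requirement of exact optimality. With $K$ features, every sender–receiver pair whose loss is within $o(\log K)$ of the minimum agrees with a single compositional language on all but a vanishing fraction of symbols. The order $\log K$ is best possible. Up to a second threshold, which is $\sqrt K$ within logarithmic factors, the agents still use a compositional grammar, but it may vary between messages. Finally, we show that one spare symbol in the alphabet makes every compositional language suboptimal.

## 1 Introduction

In a signaling game, a sender describes an object and a receiver tries to recover its features. A central question in emergent communication is which pressures lead the agents to devote one part of the message to each feature. Kuciński et al. (2021, Theorem 2) proved that channel noise is such a pressure. They assume that the sender is a bijection, that the receiver applies its inverse, and that there are as many symbols as feature values. Under these assumptions, the minimizers of the loss are exactly the compositional languages.

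Trained agents need not be bijective or mutually inverse, and they only approach the minimum. Kuciński et al. also observe that in a wider setting noise might favor error-correcting codes, and they leave the general conditions for compositionality open. Their concern is justified: compression followed by error correction attains the optimal loss per feature asymptotically, and is far from compositional.

In this paper, we determine how small the excess loss must be to force compositionality on arbitrary agents. With $K$ features, an excess of $\Delta\ge1$ wrongly decoded features allows a fraction of non-compositional symbols of order exactly $\min\{1,\Delta/\log K\}$. This holds for every alphabet size and every noise level covered by the original theorem.

We then describe what happens beyond this threshold. Until the excess is about $\sqrt K$, the agents can only switch between compositional grammars, in a way that survives the noise. Slightly above $\sqrt K$, error-correcting codes become available and this structure is lost.

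We also settle the exact problem for messages of length $K$. Compositional languages are optimal if and only if the alphabet has no spare symbol.

## 2 Related work

Nowak and Krakauer (1999) proposed noise as a cause of linguistic structure. The closest result to ours is the theorem of Kuciński et al. (2021) described above.

In information theory, a compositional language is called uncoded transmission, and the optimal *value* of our loss is essentially known. Gastpar et al. (2003) characterize when uncoded transmission minimizes expected distortion; see also Jose and Kulkarni (2017) for the $q$-ary symmetric case. Kostina and Verdú (2013, Theorem 23) show that in the binary case it minimizes every tail probability of the distortion. Our Lemma 1(a) is the $q$-ary form of that fact. Our subject is the *structure* of all nearly optimal codes, for which we know of no earlier comparable result. Fourier-analytic stability (Friedgut et al., 2002) suggests that a small excess *per feature* should force compositionality. For unrestricted agents, our examples show that this is false.

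Several of our tools have precedents. Kochman et al. (2020) exploit the $\sqrt K$ fluctuations of the number of channel errors to bound distortion under bandwidth expansion. Our resampling identity is a standard differentiation in the noise level, as in the GEXIT calculus of Méasson et al. (2009). Reducing correlations by revealing random coordinates is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). The proof of Lemma 8 is a discrete counterpart of the drift perturbations of Eldan and Lee (2018). Lemma 9 is related to the theorem of Borade et al. (2009) that a special bit has no positive error exponent at capacity. Our two examples adapt the special-message construction in that paper, which goes back to Kudryashov, and Shannon's separation scheme, whose convergence rate is discussed by Kochman et al. (2020).

## 3 Compositionality over a noisy channel

Section 3.1 defines the game. Section 3.2 states the main result, Section 3.3 treats larger losses, and Section 3.4 treats larger alphabets. All proofs are in the appendices.

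### 3.1 Protocols and compositionality

Let $K\ge2$, $q\ge m\ge2$ and $0<\epsilon<1-1/q$. Write $[q]=\{1,\dots,q\}$, and let $\rho$ be the Hamming distance. For $a,b\in[q]$ and $x\in[q]^K$, define the channel by

$$W_a(b)=\begin{cases}1-\epsilon,&b=a,\\ \epsilon/(q-1),&b\ne a,\end{cases}\qquad W_x=W_{x_1}\otimes\dots\otimes W_{x_K}.$$

A *protocol* is any pair of Markov kernels $(\ell,r)$. The feature vector $F$ is uniform on $[m]^K$. The sender emits $X\sim\ell(\cdot|F)$ in $[q]^K$, the channel outputs $Y\sim W_X$, and the receiver guesses $\hat F\sim r(\cdot|Y)$. The loss is

$$J=\mathbb E\,H(\rho(F,\hat F)),$$

where $H$ is strictly increasing.

A language $\phi:[m]^K\to[q]^K$ is *compositional* if $\phi(f)_j=\sigma_j(f_{\pi(j)})$ for a permutation $\pi$ of $[K]$ and injections $\sigma_j:[m]\to[q]$. We call $(\pi(j),\sigma_j)$ its $j$-th *rule*. We write $\operatorname{dist}(\phi,\phi')$ for the number of positions at which the rules of $\phi$ and $\phi'$ differ.

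Except in Section 3.4 and Appendix E, we assume $m=q$. Every protocol $(\phi,\phi^{-1})$ with $\phi$ compositional then has loss $J^*=\mathbb E\,H(\mathrm{Bin}(K,\epsilon))$. Define the *excess loss* and the *non-compositionality* of a protocol by

$$\Delta=\frac{J-J^*}{\min_{0\le k<K}\,(H(k+1)-H(k))},\qquad 
\mathrm{nc}=\min_{\phi}\frac1K\,\mathbb E\big[\rho(X,\phi(F))+\rho(\hat F,\phi^{-1}(Y))\big],$$

where $\phi$ ranges over compositional languages. We always have $\Delta\ge0$ (Lemma 1). For $H(k)=k$, the excess loss is the expected number of additional wrong features.

Throughout, $c$, $C$, $K_0$ denote positive constants that depend only on $q$ and $\epsilon$ and may change between occurrences. Logarithms are natural.

### 3.2 The threshold for compositionality

**Theorem 1.** *Every protocol satisfies*

$$\mathrm{nc}\le C\,\frac{\Delta}{\log K}+C\Big(\frac{\Delta}{\sqrt K}\Big)^{c}.$$

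*Conversely, let $H(k)=k$, $K\ge K_0$ and $1\le T\le\log K$. Then some deterministic protocol has $\Delta\le T$ and $\mathrm{nc}\ge cT/\log K$.*

Consequently, for the Hamming loss, $K\ge K_0$ and all $T\ge1$,

$$\sup\{\mathrm{nc}:\Delta\le T\}\asymp\min\Big\{1,\frac{T}{\log K}\Big\}.$$

The case $\Delta=0$, restricted to bijections and their inverses, recovers the theorem of Kuciński et al. (2021) for uniformly distributed features.

The logarithm has a simple source. The sender can spend $O(\log K)$ symbols on a well-protected marker that announces which grammar governs the rest of the message. Theorem 1 says that, up to constants, there is no cheaper way to avoid compositionality.

### 3.3 Message-dependent grammars

Let $Y'$ be a second, conditionally independent corruption of the same message $X$.

**Theorem 2.** *Put $\eta=\Delta\sqrt{(\log K)/K}$. For every protocol there are compositional languages $\phi_y$, $y\in[q]^K$, such that*

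$$\mathbb E\big[\rho(X,\phi_Y(F))+\rho(\hat F,\phi_Y^{-1}(Y))\big]\le CK\eta^{1/5},\qquad 
\mathbb E\operatorname{dist}(\phi_Y,\phi_{Y'})\le CK\eta^{1/10}.$$

*Conversely, let $H(k)=k$ and $K\ge K_0$. Then some deterministic protocol has $\Delta\le C\sqrt{K\log K}$ and satisfies $\mathbb E\rho(X,\phi_Y(F))\ge\epsilon K$ for every family of compositional languages $(\phi_y)$.*

Informally, when $\Delta=o(\sqrt{K/\log K})$, the receiver can identify a grammar that the sender is following, and this grammar hardly depends on the realization of the noise.

We prove Theorem 2 first. In a nearly optimal protocol, the number of wrong features tracks the number of channel errors. We deduce that changing a received symbol typically moves the posterior of one feature by the largest amount that Bayes' rule allows. This can happen only if the symbol essentially encodes that feature. Theorem 1 then follows from a lower bound on the cost of reliably announcing a grammar.

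### 3.4 The role of the alphabet

**Theorem 3.** *Let $K$, $m$, $q$, $\epsilon$ and $H$ be as in Section 3.1.*

*(a) If $q=m$, the minimizers of $J$ over all protocols are exactly the pairs $(\phi,\phi^{-1})$ with $\phi$ compositional.*

*(b) If $q>m$, no minimizer of $J$ has a compositional sender.*

Thus injectivity and inverse decoding can be dropped from the original theorem, but its assumption on the alphabet is necessary. Part (b) includes the sizes $K=2$, $m=4$, $q=5$ from the main experiment of Kuciński et al. (2021), although that experiment trains a different loss.

## 4 Limitations

**Quantitative bounds.** The two halves of Theorem 2 differ by a factor of $\log K$. We have not optimized exponents or constants, so for $\Delta>0$ the bounds are mainly informative when $K$ is large.

**Model.** Features are uniform, the channel is symmetric, and messages have length $K$. Theorem 3(b) concerns strict compositionality, which excludes synonyms.

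**Learning.** We describe protocols with small loss, and do not show that a given training method finds them.

## 5 Conclusions

With a matched alphabet, noise forces compositionality without any restriction on the agents. A single grammar is forced when the excess loss is small compared with $\log K$, and a message-dependent grammar is forced until it is about $\sqrt K$. Spare symbols make strict compositionality suboptimal at every noise level considered.

## A Consequences of a small loss

Let $\mu$ be the uniform law on $[q]^K$, let $D$ denote relative entropy, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. Put

$$\lambda=1-\frac{q\epsilon}{q-1}>0,\qquad \beta=\log\frac{(q-1)(1-\epsilon)}{\epsilon}>0,\qquad N=\rho(X,Y),\qquad M=\rho(F,\hat F).$$

The two values taken by $W_a$ have difference $\lambda$ and ratio $e^\beta$, and $N\sim\mathrm{Bin}(K,\epsilon)$.

**Lemma 1.** *(a) $\mathbb P(M\le k)\le\mathbb P(N\le k)$ for all $k$. Hence $0\le\mathbb E(M-N)\le\Delta$.*

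*(b) $\mathbb E|M-N|\le C\,\mathbb E(M-N)$, and*

$$D(P_Y\|\mu)+\mathbb E\,D(P_{F|Y}\|W_{\hat F})\le\beta\,\mathbb E(M-N).$$

*Proof.* Let $P$ be the law of $(F,X,Y,\hat F)$, and define

$$P_0(f,x,y,\hat f)=q^{-2K}\ell(x|f)\,r(\hat f|y),\qquad w(k)=q^K(1-\epsilon)^Ke^{-\beta k}.$$

Then $P=w(N)P_0$. Under $P_0$, both $M$ and $N$ are $\mathrm{Bin}(K,1-1/q)$. Since $w$ decreases,

$$\mathbb P(N\le k)-\mathbb P(M\le k)=\mathbb E_{P_0}\big[(w(N)-w(k))(\mathbf 1_{N\le k}-\mathbf 1_{M\le k})\big]\ge0.$$

The rest of (a) follows from $J-J^*=\sum_k(H(k+1)-H(k))(\mathbb P(M>k)-\mathbb P(N>k))$.

For (b), note that $Q=w(M)P_0=\mu(y)\,r(\hat f|y)\,W_{\hat f}(f)\,\ell(x|f)$ is a probability measure. With $Z=M-N$ we have $P/Q=e^{\beta Z}$, so $\mathbb Ee^{-\beta Z}=1$. As $Z$ is an integer,

$$D(P\|Q)=\beta\,\mathbb EZ=\mathbb E[\beta Z+e^{-\beta Z}-1]\ge c\,\mathbb E|Z|.$$

Discarding $X$ can only decrease $D(P\|Q)$, and the chain rule then gives the last inequality. ∎

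From here to the end of Appendix C, $\Delta$ denotes any *positive upper bound* on the excess loss. The case of zero excess follows by letting $\Delta\downarrow0$, because there are finitely many families $(\phi_y)$.

Let $\bar p_i(y)$ be the law of $F_i$ given $Y=y$, and let $d_i(y)$ be a mode of this law. The receiver $d=(d_i)_i$ minimizes $\mathbb EM$. Applying Lemma 1(b) to it, and then Pinsker's inequality, gives

$$D(P_Y\|\mu)+\mathbb E\,D(P_{F|Y}\|W_{d(Y)})\le\beta\Delta,\qquad \mathbb E\sum_i\|\bar p_i(Y)-W_{d_i(Y)}\|^2\le C\Delta. \tag{1}$$

The second bound also holds with $\hat F_i$ in place of $d_i(Y)$. Therefore

$$\mathbb E\rho(\hat F,d(Y))\le C\Delta. \tag{2}$$

In Appendix B we put $M=\rho(F,d(Y))$. By Lemma 1(b), $\mathbb E|M-N|\le C\Delta$.

Write $y^{j\to b}$ for $y$ with its $j$-th symbol replaced by $b$, and write $y'\sim y$ if $\rho(y,y')=1$.

**Lemma 2.** *Suppose that $Y$ has law $W_X$ conditionally on $(V,X)$. For every real function $G$,*

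$$\mathbb E\sum_{y\sim Y}\big[G(V,y)-G(V,Y)\big]=\kappa\operatorname{Cov}(G(V,Y),N),\qquad\kappa=\frac{(q-1)\lambda}{\epsilon(1-\epsilon)}.$$

*Proof.* We have $\mathbb E\sum_{b\in[q]}G(V,Y^{j\to b})=\mathbb E[G(V,Y)/W_{X_j}(Y_j)]$, and

$$1/W_{X_j}(Y_j)-q=\kappa(\mathbf 1_{X_j\ne Y_j}-\epsilon).$$

Sum over $j$. ∎

## B Recovering the grammar from a message

This appendix proves the upper bounds of Theorem 2. Put $\tau=\eta^{1/5}$, so that

$$\Delta\tau^{-3}=\tau^2\sqrt{K/\log K}. \tag{3}$$

We may assume that $\tau$ is smaller than a suitable constant, since otherwise both bounds are trivial.

### B.1 Posterior correlations

Let $S\subseteq[K]$ contain each index independently with probability $s$, independently of the game. Put $U=(S,F_S)$. A subscript $u,y$ denotes conditioning on $U=u$, $Y=y$. Let $e_a$ be the unit vectors of $\mathbb R^q$, and define

$$p_i(u,y)=\mathbb E_{u,y}\,e_{F_i},\qquad\Gamma_{ik}(u,y)=\operatorname{Cov}_{u,y}(e_{F_i},e_{F_k}),\qquad \mathbf X=(e_{X_j})_{j\le K}.$$

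**Lemma 3.** *There is $s\in(0,\tau)$ such that*

$$\mathbb E\sum_{i\notin S}\|p_i(U,Y)-W_{d_i(Y)}\|^2\le C\Delta,\qquad \mathbb E\sum_{i\ne k}\|\Gamma_{ik}(U,Y)\|^2\le C\Delta/\tau.$$

*Proof.* Consider the polynomial

$$\Theta(s)=\sum_i\mathbb E\,D\big(P_{F_i|Y,S,F_{S\setminus\{i\}}}\,\big\|\,W_{d_i(Y)}\big).$$

Reveal the features at independent uniform times in $[0,1]$. The chain rule and (1) give $\int_0^1\Theta\le\beta\Delta$. Differentiating the inclusion probabilities gives

$$\Theta'(s)=\sum_{i\ne k}I\big(F_i;F_k\,\big|\,Y,S,F_{S\setminus\{i,k\}}\big)\ge0.$$

Thus $0\le\Theta\le2\beta\Delta$ on $[0,1/2]$, and $\Theta'(s)\le2\beta\Delta/\tau$ for some $s\in(0,\tau)$. Apply Pinsker's inequality to $\Theta(s)$ and $\Theta'(s)$, noting that $\Gamma_{ik}=0$ if $i$ or $k$ lies in $S$. ∎

Fix this $s$. By Bayes' rule, the law of $(F,X)$ given $(u,y^{j\to b})$ is obtained from its law given $(u,y)$ by reweighting with

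$$h_{j,b}(X_j)=W_{X_j}(b)/W_{X_j}(y_j).$$

For $b\ne y_j$, this function equals $e^\beta$ at $b$, equals $e^{-\beta}$ at $y_j$, and equals $1$ elsewhere. In particular,

$$\mathbb P(U=u,Y=y')\le e^\beta\,\mathbb P(U=u,Y=y)\qquad\text{for }y'\sim y. \tag{4}$$

For a vector-valued function $A$ of $(F,X)$, the reweighting changes the mean of $A$ by $\operatorname{Cov}_{u,y}(A,h_{j,b}(X_j))/\mathbb E_{u,y}h_{j,b}(X_j)$. The channel matrix is invertible, so $(h_{j,b})_{b\in[q]}$ is a basis of the functions on $[q]$. Hence

$$c\,\|\operatorname{Cov}_{u,y}(A,\mathbf X)\|^2\le\sum_{y'\sim y}\|\mathbb E_{u,y'}A-\mathbb E_{u,y}A\|^2\le C\,\|\operatorname{Cov}_{u,y}(A,\mathbf X)\|^2. \tag{5}$$

Call a feature $i\notin S$ *regular* at $(u,y)$ if

- (R1) $\|p_i(u,y)-W_{d_i(y)}\|\le\tau$,
- (R2) $\|\bar p_i(y)-W_{d_i(y)}\|\le\tau$,
- (R3) $\|\Gamma_{ik}(u,y)\|\le\tau$ for all $k\ne i$.

Let $B(u,y)$ be the set of features outside $S$ that are not regular. By (1), Lemma 3 and Markov's inequality,

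$$\mathbb E|B(U,Y)|\le C\Delta\tau^{-3}. \tag{6}$$

The next lemma shows that irregular features account for little of the movement of the posteriors. Define

$$v_i(u,y)=\sum_{y'\sim y}\|p_i(u,y')-p_i(u,y)\|^2\,\mathbf 1\{i\in B(u,y)\cup B(u,y')\}.$$

**Lemma 4.** $\mathbb E\sum_iv_i(U,Y)\le C\tau K$.

*Proof.* Apply Lemma 2 with $V=(X,U)$ and $G(V,y)=\|\mathbf X-\mathbb E_{U,y}\mathbf X\|^2\in[0,2K]$. Conditioning on $(U,Y)$ on its left side gives

$$\mathbb E\sum_{y\sim Y}\|\mathbb E_{U,y}\mathbf X-\mathbb E_{U,Y}\mathbf X\|^2=\kappa\operatorname{Cov}(G(V,Y),N)\le CK^{3/2}.$$

By (5), $\mathbb E\|\operatorname{Cov}_{U,Y}(\mathbf X,\mathbf X)\|^2\le CK^{3/2}$.

For fixed $(u,y)$, let $A=(e_{F_i})_{i\in B(u,y)}$. With all covariances conditional on $(u,y)$,

$$\|\operatorname{Cov}(A,A)\|^2\le|B|+\sum_{i\ne k}\|\Gamma_{ik}\|^2,\qquad \|\operatorname{Cov}(A,\mathbf X)\|^2\le\|\operatorname{Cov}(A,A)\|\,\|\operatorname{Cov}(\mathbf X,\mathbf X)\|.$$

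For the second inequality, center both vectors and take an independent copy $(A',\mathbf X')$. The left side is then $\mathbb E\langle A,A'\rangle\langle\mathbf X,\mathbf X'\rangle$, and Cauchy–Schwarz applies.

Now use (5), (6), Lemma 3, Cauchy–Schwarz and (3):

$$\mathbb E\sum_{i\in B(U,Y)}\sum_{y\sim Y}\|p_i(U,y)-p_i(U,Y)\|^2\le C(\Delta\tau^{-3})^{1/2}K^{3/4}\le C\tau K.$$

By (4), the terms in which $i$ is irregular at the neighboring point contribute at most $e^\beta$ times this quantity. ∎

### B.2 Most symbols encode a feature

A *switch* at $(u,y)$ is a triple $(i,j,b)$ such that $i$ is regular at both $(u,y)$ and $(u,y^{j\to b})$, and $d_i(y^{j\to b})\ne d_i(y)$. Let $\mathcal N$ be the number of switches at $(U,Y)$.

**Lemma 5.** $\mathbb E\mathcal N\ge(q-1)K-C\tau K$.

*Proof.* Fix a smooth $\Psi:\mathbb R^q\to\mathbb R$, depending only on $q$ and $\epsilon$, such that $\Psi(z)=z(a)$ in a neighborhood of $W_a$ for each $a$. Define

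$$\mathrm{sc}(z,f)=\Psi(z)+\langle\nabla\Psi(z),e_f-z\rangle.$$

Near $W_a$ this equals $\mathbf 1_{f=a}$. For probability vectors $z,z'$, Taylor's theorem gives

$$L(z,z'):=\sum_fz(f)\big[\mathrm{sc}(z,f)-\mathrm{sc}(z',f)\big]=\Psi(z)-\Psi(z')-\langle\nabla\Psi(z'),z-z'\rangle\le C\|z-z'\|^2.$$

Suppose that $z$ and $z'$ are within $\tau$ of $W_a$ and $W_{a'}$, respectively. Then $L(z,z')=z(a)-z(a')$. This is zero if $a=a'$, and at most $\lambda+2\tau$ otherwise.

Apply Lemma 2 with $V=(F,U)$ and $G(V,y)=\sum_{i\notin S}\mathrm{sc}(p_i(U,y),F_i)$. Conditioning on $(U,Y)$ and using Lemma 4, we obtain

$$-\kappa\operatorname{Cov}(G(V,Y),N)=\mathbb E\sum_{y\sim Y}\sum_{i\notin S}L\big(p_i(U,Y),p_i(U,y)\big)\le(\lambda+2\tau)\,\mathbb E\mathcal N+C\tau K. \tag{7}$$

On the other hand, $G(V,Y)=\sum_{i\notin S}\mathbf 1_{F_i=d_i(Y)}+\xi$ with $|\xi|\le C|B(U,Y)|$. Averaging over $S$ turns the sum into $(1-s)(K-M)$. Hence

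$$-\operatorname{Cov}(G(V,Y),N)=(1-s)\big[\operatorname{Var}N+\operatorname{Cov}(M-N,N)\big]-\operatorname{Cov}(\xi,N).$$

Each $\zeta\in\{M-N,\xi\}$ satisfies $|\zeta|\le CK$ and $\mathbb E|\zeta|\le C\Delta\tau^{-3}$. Put $\alpha=2+\log K$. Hoeffding's inequality gives $\|N-\mathbb EN\|_{L^\alpha}\le C\sqrt{K\log K}$. By Hölder's inequality and (3),

$$|\operatorname{Cov}(\zeta,N)|\le C\sqrt{K\log K}\,(CK)^{1/\alpha}(\mathbb E|\zeta|)^{1-1/\alpha}\le C\sqrt{K\log K}\,\big(\mathbb E|\zeta|+\sqrt{\mathbb E|\zeta|}\big)\le C\tau K.$$

Finally, $\kappa\operatorname{Var}N=(q-1)\lambda K$ and $s\le\tau$. Comparison with (7) proves the lemma. ∎

The *line* through $y$ in direction $j$ is $\{y^{j\to b}:b\in[q]\}$. For fixed $u$, say that a line *carries* $i$ if $i$ is regular at all its points and $d_i$ is injective on it. In that case, $\sigma(d_i(y^{j\to b}))=b$ defines a permutation $\sigma$ of $[q]$.

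**Lemma 6.** *Each line carries at most one feature. The expected number of lines through $Y$ that carry none is at most $C\tau K$. If the line through $y$ in direction $j$ carries $i$, then*

$$\mathbb P_{u,y}(X_j\ne\sigma(F_i))\le C\tau,\qquad \mathbb P(X_j\ne\sigma(F_i)\mid Y=y)\le C\tau. \tag{8}$$

*Proof.* Let $(i,j,b)$ be a switch at $(u,y)$. Put $y'=y^{j\to b}$, $a=d_i(y)$ and $a'=d_i(y')$. Bayes' rule and (R1) give

$$\frac{\mathbb E_{u,y}[h_{j,b}(X_j)\mid F_i=a']}{\mathbb E_{u,y}[h_{j,b}(X_j)\mid F_i=a]}=\frac{p_i(u,y')(a')\;p_i(u,y)(a)}{p_i(u,y)(a')\;p_i(u,y')(a)}\ge e^{2\beta}-C\tau.$$

The numerator on the left is at most $e^\beta$ and the denominator is at least $e^{-\beta}$. Both are therefore within $C\tau$ of these extremes. From the values of $h_{j,b}$ we conclude that

$$\mathbb P_{u,y}(X_j\ne b\mid F_i=a')\le C\tau,\qquad\mathbb P_{u,y}(X_j\ne y_j\mid F_i=a)\le C\tau. \tag{9}$$

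Using (R2), the same argument proves (9) without the conditioning on $U$. This gives (8).

Suppose that $(i,j,b)$ and $(k,j,b')$ are both switches, with $i\ne k$. By (9), the event $\{F_i=d_i(y),\ F_k=d_k(y^{j\to b'})\}$ has $\mathbb P_{u,y}$-probability at most $C\tau$, because $X_j$ cannot equal both $y_j$ and $b'$. By (R1) and (R3), its probability is at least $(\epsilon/(q-1)-\tau)^2-\tau$. For small $\tau$ this is a contradiction.

Hence all switches in direction $j$ involve the same feature $i$, and there are at most $q-1$ of them. If there are exactly $q-1$, then (9) shows that the values $d_i(y^{j\to b})$, $b\in[q]$, are distinct, so the line carries $i$. The number of lines through $Y$ that carry no feature is thus at most $(q-1)K-\mathcal N$. Apply Lemma 5. ∎

### B.3 Different symbols encode different features

Call a line carrying $i$ *shared* if it meets another line carrying $i$.

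**Lemma 7.** *The expected number of shared lines through $Y$ is at most $C\tau K$.*

*Proof.* Fix $u$ and $i$, and let $g(y)$ be the number of lines through $y$ that carry $i$. We claim that distinct points $y$ and $y'=y^{j\to b}$ of a line carrying $i$ satisfy

$$v_i(u,y')\ge c\,(g(y)-1). \tag{10}$$

Put $a=d_i(y)$ and $a'=d_i(y')$. Take another line through $y$ carrying $i$, in direction $k\neq j$. Choose $b'$ with $d_i(y^{k\to b'})=a'$, and let $y''=(y')^{k\to b'}$.

The posterior at $(u,y'')$ is the posterior at $(u,y)$ reweighted by $h_{j,b}(X_j)h_{k,b'}(X_k)$. By (8), this bounded weight equals $(W_{a'}(F_i)/W_a(F_i))^2$ outside an event of $\mathbb P_{u,y}$-probability $C\tau$. Together with (R1) at $y$, this gives

$$\frac{p_i(u,y'')(a')}{p_i(u,y'')(a)}=e^{3\beta}+O(\tau).$$

The ratios of entries of $W_1,\dots,W_q$ are at most $e^\beta$. So $p_i(u,y'')$ is at distance at least $c$ from each of these vectors. It follows that $i\in B(u,y'')$ and $\|p_i(u,y'')-p_i(u,y')\|\ge c$. Different directions $k$ give different neighbors $y''$ of $y'$, which proves (10).

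On each shared line carrying $i$, choose a point $y$ maximizing $g$, and assign the line to one of its other points $y'$. Since $g(y)\ge2$,

$$g(y')\le g(y)\le2(g(y)-1)\le Cv_i(u,y').$$

So every point $y'$ is assigned at most $Cv_i(u,y')$ lines. By (4), a line assigned to $y'$ satisfies $\mathbb P(U=u,\,Y\in\text{line})\le qe^\beta\,\mathbb P(U=u,Y=y')$. Sum over the lines, $i$ and $u$, and apply Lemma 4. ∎

### B.4 Proof of the upper bounds in Theorem 2

Let $\phi_y$ minimize, over compositional languages $\phi$, the quantity

$$\mathrm{cost}_y(\phi)=\mathbb E[\rho(X,\phi(F))\mid Y=y]+\rho\big(y,\phi(d(y))\big).$$

Fix $(u,y)$, and let $n(u,y)$ be the number of lines through $y$ that are shared or carry no feature. The remaining lines carry distinct features, so their pairs $(i,\sigma)$ extend to the rules of a compositional language. The second bound in (8) and the identity $\sigma(d_i(y))=y_j$ give

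$$\mathrm{cost}_y(\phi_y)\le C\tau K+2n(u,y).$$

By Lemmas 6 and 7, $\mathbb E\,\mathrm{cost}_Y(\phi_Y)\le C\tau K$. Compositional languages preserve $\rho$, and $\Delta\le\tau K$, so (2) yields the first bound.

For the second bound, define $\Pi_y(f,y')=W_{d(y)}(f)\,W_{\phi_y(f)}(y')$. Since $D(W_a\|W_b)\le\beta$, the chain rule, convexity and (1) give

$$\mathbb E\,D(P_{F,Y'|Y}\|\Pi_Y)\le\beta\Delta+\beta\,\mathbb E\rho(X,\phi_Y(F))\le C\tau K.$$

The chain rule in the opposite order then gives $\mathbb E\,D(P_{F|Y,Y'}\|\Pi_Y(\cdot|Y'))\le C\tau K$.

The measure $\Pi_y(\cdot|y')$ is a product measure whose marginal probabilities are all at least $e^{-2\beta}/q$. Under it, two different rules produce different symbols with probability at least $c$. So the mean of $\rho(\phi_y(f),\phi_{y'}(f))$ under this measure is at least $c\operatorname{dist}(\phi_y,\phi_{y'})$.

We use the inequality of Marton (1986): any law $\nu$ on $[q]^K$ and any product law $\nu'$ can be coupled with expected Hamming distance at most $\sqrt{KD(\nu\|\nu')/2}$. The function $f\mapsto\rho(\phi_y(f),\phi_{y'}(f))$ is $2$-Lipschitz, so

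$$c\,\mathbb E\operatorname{dist}(\phi_Y,\phi_{Y'})\le\mathbb E\rho(\phi_Y(F),\phi_{Y'}(F))+C\sqrt\tau K\le2\,\mathbb E\rho(X,\phi_Y(F))+C\sqrt\tau K\le C\sqrt\tau K.$$

This is the second bound. ∎

## C The cost of announcing a grammar

**Lemma 8.** *For every law of $X$, the output $Y\sim W_X$ satisfies $D(\mu\|P_Y)\le C\,D(P_Y\|\mu)$.*

*Proof.* Let $\nu_j$ be the law of $Y_j$ given $Y_{<j}$, and let $\delta_j$ be its total variation distance from the uniform law. By Pinsker's inequality and the chain rule, $\sum_j\mathbb E\delta_j^2\le\frac12D(P_Y\|\mu)$.

A maximal coupling gives a stochastic matrix $T_j$, depending on $Y_{<j}$, such that $\nu_jT_j$ is uniform and

$$T_j(a,a)=\min\{1,1/(q\nu_j(a))\}\ge1-q\delta_j.$$

Draw $\tilde Y_j\sim T_j(Y_j,\cdot)$ using fresh randomness. Given $(Y_{<j},\tilde Y_{<j})$, the symbol $\tilde Y_j$ is uniform. Hence $\tilde Y\sim\mu$.

Given $(X,Y_{<j},\tilde Y_{<j})$, the law of $\tilde Y_j$ is $W_{X_j}T_j$, which is within $q\delta_j$ of $W_{X_j}$ in total variation. The entries of $W_{X_j}$ are bounded below. Bounding relative entropy by the $\chi^2$-divergence therefore gives $D(W_{X_j}T_j\|W_{X_j})\le C\delta_j^2$. By data processing, the chain rule and convexity,

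$$D(\mu\|P_Y)\le D(P_{X,\tilde Y}\|P_{X,Y})=\sum_j\mathbb E\,D\big(P_{\tilde Y_j|X,\tilde Y_{<j}}\,\big\|\,W_{X_j}\big)\le C\sum_j\mathbb E\delta_j^2.\qquad∎$$

**Lemma 9.** *Let $R$ take finitely many values, and suppose that $Y\sim W_X$ conditionally on $(R,X)$. If $\mathbb P(R\ne\hat R(Y))\le\theta$ for some function $\hat R$ and some $\theta\in(0,1)$, then*

$$1-\max_a\mathbb P(R=a)\le C\theta^c+C\,\frac{D(P_Y\|\mu)}{\log(1/\theta)}.$$

*Proof.* Denote the left side by $\omega$, and assume $\omega>0$. There is a set $E$ with $p=\mathbb P(R\in E)\in[\omega/3,1/2]$. Indeed, if the largest atom has mass at least $1/3$, take that atom or its complement. Otherwise, collect atoms until their mass lies in $[1/3,2/3]$, and take that set or its complement.

Put $Z=\mathbf 1_{R\in E}$ and $\hat Z(y)=\mathbf 1_{\hat R(y)\in E}$. Choose $z\in\{0,1\}$ with $\mu(\hat Z\ne z)\ge1/2$, and let $\nu$ be the law of $Y$ given $Z=z$. Since $\mathbb P(Z=z)\ge p$, we have $\nu(\hat Z\ne z)\le\theta/p$. Data processing gives

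$$D(\mu\|\nu)\ge\tfrac12\log(p/\theta)-\log2.$$

In the other direction,

$$p\,D(\nu\|\mu)\le\mathbb E\,D(P_{Y|Z}\|\mu)=D(P_Y\|\mu)+I(Z;Y)\le D(P_Y\|\mu)+2p\log(1/p).$$

The law $\nu$ is the channel output for the input law $P_{X|Z=z}$, so Lemma 8 applies to it. Thus, for a constant $C_1$,

$$\log(1/\theta)\le C_1\log(1/p)+C_1D(P_Y\|\mu)/p.$$

One of the two terms on the right is at least half of the left side. Hence $p\le\theta^{1/(2C_1)}$ or $p\le2C_1D(P_Y\|\mu)/\log(1/\theta)$. ∎

*Proof of the upper bound in Theorem 1.* Since $\mathrm{nc}\le2$, we may assume $\Delta\le\log K$. Then $\eta\le C(\Delta/\sqrt K)^{1/2}$, so it suffices to show that

$$\mathrm{nc}\le C(\eta^c+\Delta/\log K).$$

For this we may also assume $\eta\le1/2$. Put $\theta=\eta^{1/20}$. As $\eta\le\min\{1/2,(\log K)^{3/2}K^{-1/2}\}$, we have $\log(1/\theta)\ge c\log K$.

Take $(\phi_y)$ from Theorem 2, and let $R_j(y)$ be the $j$-th rule of $\phi_y$. Then $\sum_j\mathbb P(R_j(Y')\ne R_j(Y))\le C\theta^2K$. So all but $C\theta K$ positions satisfy $\mathbb P(R_j(Y')\ne R_j(Y))\le\theta$. At each such position, apply Lemma 9 with $R=R_j(Y')$ and $\hat R=R_j$. Using (1), we obtain

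$$\sum_j\Big(1-\max_a\mathbb P(R_j(Y)=a)\Big)\le CK(\eta^c+\Delta/\log K).$$

The expected value of $\operatorname{dist}$ between two *independent* copies of $\phi_Y$ is at most twice the left side. Hence some fixed compositional $\phi$ satisfies $\mathbb E\operatorname{dist}(\phi_Y,\phi)\le CK(\eta^c+\Delta/\log K)$.

Both $\rho(\phi_Y(F),\phi(F))$ and $\rho(\phi_Y^{-1}(Y),\phi^{-1}(Y))$ are at most $\operatorname{dist}(\phi_Y,\phi)$. The first bound of Theorem 2 and the triangle inequality finish the proof. ∎

## D Sharpness of the thresholds

Here $H(k)=k$, so the excess loss is $\Delta=\mathbb E[\rho(F,\hat F)-N]$.

*Proof of the converse in Theorem 1.* Identify $[q]$ with $\mathbb Z/q\mathbb Z$, and fix $\gamma\in(\epsilon,1-1/q)$. Let $n=\lceil A\log K\rceil$ for a large constant $A\ge1$. For large $K$, choose a set $E\subseteq[q]^n$ of density $p\in[T/(4n),T/(2n)]$. Note that $p\le1/2$.

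If $(f_1,\dots,f_n)\notin E$, the sender emits $f$. Otherwise it emits

$$(0,\dots,0,\ f_{n+1}+1,\dots,f_K+1).$$

If at most $\gamma n$ of the first $n$ received symbols are nonzero, the receiver subtracts $1$ from the remaining symbols and outputs the resulting word. Otherwise it outputs $y$.

A noisy copy of a uniform word is uniform. So for large $A$, Hoeffding's inequality bounds the probabilities of a false marker and of a missed marker by $K^{-2}$ each. Outside these events, $\rho(F,\hat F)\le N+n$ if the marker was sent, and $\rho(F,\hat F)=N$ otherwise. Thus $\Delta\le pn+2/K\le T$.

Let $\phi$ be compositional and let $j>n$. If $\pi(j)\ne j$, then $X_j$ is uniform given the features other than $F_j$, so $\mathbb P(X_j\ne\phi(F)_j)=1-1/q\ge p$. If $\pi(j)=j$, this probability is again at least $p$, because $X_j-F_j$ is a Bernoulli($p$) variable independent of $F_j$. Hence $\mathrm{nc}\ge p(K-n)/K\ge cT/\log K$. ∎

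*Proof of the converse in Theorem 2.* Let

$$h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)+\delta\log(q-1),$$

and put $\mathsf C=\log q-h(\epsilon)$ and $t=\sqrt{K\log K}$. Since $h'(\epsilon)=\beta$, Stirling's formula shows that for $a\in\{1,3\}$, a Hamming ball of radius $\epsilon K+at$ has $\mu$-measure

$$\exp\big(-K\mathsf C+a\beta t+O(\log K)\big).$$

Draw $\lceil e^{K\mathsf C-2\beta t}\rceil$ independent pairs $(f^{(k)},x^{(k)})$ from $\mu\otimes\mu$. The sender finds the $f^{(k)}$ nearest to $F$ and emits $x^{(k)}$. The receiver finds the $x^{(k)}$ nearest to $Y$ and outputs $f^{(k)}$. For large $K$, each of the following events has probability at most $K^{-2}$:

- No $f^{(k)}$ is within $\epsilon K+3t$ of $F$. This follows from the ball estimate and independence.
- $N>\epsilon K+t$. This follows from Hoeffding's inequality.
- A word $x^{(k)}$ with an index other than the chosen one is within $\epsilon K+t$ of $Y$. This follows from the ball estimate and a union bound.

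Outside these events, $\rho(F,\hat F)\le\epsilon K+3t$. So some realization of the pairs has $\Delta\le4t$.

This sender uses at most $e^{K\mathsf C}$ messages. For any family $(\phi_y)$, put

$$\delta=\tfrac1K\,\mathbb E\rho(X,\phi_Y(F))=\tfrac1K\,\mathbb E\rho(\phi_Y^{-1}(X),F).$$

Fano's inequality for each feature and the concavity of $h$ give

$$K\mathsf C\ge I(F;X)=I(F;X,Y)\ge K(\log q-h(\delta)).$$

Since $h$ is strictly increasing on $[0,\epsilon]$, we conclude that $\delta\ge\epsilon$. ∎

## E Exact minimizers

*Proof of Theorem 3.* (a) By Lemma 1, the minimum of $J$ is $J^*$, and every pair $(\phi,\phi^{-1})$ with $\phi$ compositional attains it. By Theorem 1, every minimizer has $\mathrm{nc}=0$. Since $F$ and $Y$ have full support, the minimizer is such a pair.

(b) Consider a compositional sender. By the symmetries of the channel, we may assume that it is the inclusion $[m]^K\subset[q]^K$. Call the symbols larger than $m$ *spare*.

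Given $Y=y$, the features are independent. The mode of $F_i$ is $y_i$ if $y_i\le m$, and $F_i$ is uniform if $y_i$ is spare. Since $H$ is increasing, every receiver that keeps the non-spare symbols is optimal for this sender. Choose the receiver $r$ that keeps them, and replaces all spare symbols by $1$ if $y_1=q$ and by $2$ otherwise.

Now change only the message of the object $f^0=(1,\dots,1)$, replacing it with $(q,1,\dots,1)$. Since $W_q-W_1=\lambda(e_q-e_1)$, the loss changes by

$$\frac{\lambda}{m^K}\sum_{z\in[q]^{K-1}}W_{(1,\dots,1)}(z)\Big[H\big(\rho(f^0,r(q,z))\big)-H\big(\rho(f^0,r(1,z))\big)\Big].$$

The first distance is smaller than the second by the number of spare symbols in $z$. So every term is nonpositive, and some term is negative because $K\ge2$. The modified protocol is therefore strictly better than every protocol with the original sender. ∎
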